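\documentclass[runningheads]{llncs}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{enumerate}
\usepackage{stmaryrd}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{fact}{Fact}
\renewcommand{\phi}{\varphi}
\newcommand{\set}[1]{\{#1\}}
\newcommand{\sub}{\subseteq}
\newcommand{\sm}{\setminus}
\newcommand{\ve}{\varnothing}
\newcommand{\md}{\models}
\newcommand{\x}{\vec{x}}
\newcommand{\Pl}{\mathsf{V}}
\newcommand{\MM}{\mathbb{M}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\All}{\mathsf{A}}
\newcommand{\Ex}{\mathsf{E}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\Lr}[1]{\llbracket #1\rrbracket}
\newcommand{\lr}[1]{\langle\!\langle #1\rangle\!\rangle}
\newcommand{\rsto}{{\upharpoonright}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\ad}{\mathrm{ad}}
\newcommand{\lab}{\mathsf{lab}}
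\newcommand{\re}{\mathsf{real}}
\newcommand{\Ze}{\mathsf{Ze}}
\newcommand{\Eq}{\mathsf{Eq}}
\newcommand{\Su}{\mathsf{Su}}
\newcommand{\EXP}{\textnormal{\textsc{ExpTime}}}
\newcommand{\TWOEXP}{\textnormal{\textsc{2ExpTime}}}
\newcommand{\THREEEXP}{\textnormal{\textsc{3ExpTime}}}

\begin{document}
\title{Decidability and Undecidability in the Hybrid Logic of Preference and Functional Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Decidability and Undecidability in HLPFD}
\institute{}
\maketitle

\begin{abstract}
Chen, Shi and Wang proved that the logic of preference and functional dependence (LPFD) is decidable, and left the decidability of its hybrid extension (HLPFD) open.
We show that HLPFD is undecidable, already with three players, one nominal and no preference operators, and that it is decidable with two players.
Given an infinite supply of players, we classify all fragments obtained by admitting a finite set of dependence atoms.
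Satisfiability is \TWOEXP-complete if a graph associated with the set is acyclic, and undecidable otherwise.
It is \THREEEXP-complete when the acyclic set is part of the input.
We also extend the decidability theorem for LPFD, with tight complexity bounds, to a language with all dependence atoms, satisfaction operators and preference comparisons with named profiles.
Throughout, preferences are arbitrary preorders.
\end{abstract}

\section{Introduction}

A logic of games has to describe how the players' actions constrain each other and how the players rank the outcomes.
The logic of functional dependence (LFD) of Baltag and van Benthem \cite{BB} handles the first task.
It is decidable and has the finite model property \cite{Kou}, and it is \EXP-complete for a fixed finite set of at least two variables \cite{BCK}.
It becomes undecidable when equality between variables is added \cite{GP}.
For the second task, Chen, Shi and Wang \cite{CSW} enriched LFD with weak and strict group preferences, obtaining the logic LPFD.
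To express the core of a cooperative game they also added nominals, which name single strategy profiles, obtaining HLPFD.
They axiomatized both logics and proved that LPFD is decidable.
They left the decidability of HLPFD open \cite[Section 4.5]{CSW}, and we know of no later solution.

We show that HLPFD is undecidable.
Three players and one nominal suffice, and preferences are not needed.
Both numbers are optimal: with two players, or without nominals, satisfiability is decidable.
Our reduction also shows that, with three or more players, the validities of HLPFD over finite models have no recursive axiomatization.

We then determine which dependence atoms are responsible.
To a set $\Delta$ of dependence atoms we attach a directed graph on the players.
Suppose that $\Delta$ is finite and that infinitely many players are available, as in the default vocabulary of \cite{CSW}.
If the graph has a cycle, then HLPFD with dependence atoms from $\Delta$ is undecidable.
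Otherwise it is \TWOEXP-complete.
The class of all formulas with an acyclic graph is \THREEEXP-complete.

One can also keep all dependence atoms and restrict the nominals.
We prove that LPFD stays decidable when we add formulas such as ``$\phi$ holds at the profile $i$'' and ``the group $Y$ prefers $i$ to the current profile''.
This language contains the formula proposed in \cite{CSW} for the core, evaluated at the named profile.
It is \TWOEXP-complete for infinitely many players and \EXP-complete for each fixed finite number of players greater than one.
Like the decidability theorem of \cite{CSW}, our results concern all preference dependence models, and not the special models used there for cooperative games.

All the upper bounds come from one algorithm.
It uses mosaics \cite{Nem} and elimination \cite{Pra}, and it is complete for models in which one profile, together with the named profiles, determines only boundedly many actions.
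The main difficulty is that different players' preferences may connect the same two profiles through different named profiles.
Our mosaics therefore keep a separate point of comparison for each player.

\subsubsection{The structure of the paper}
Section \ref{sec:pre} recalls HLPFD and defines the fragments.
Section \ref{sec:und} proves the undecidability results, and Section \ref{sec:dec} gives the decision procedures.
Section \ref{sec:low} proves the matching lower bounds and states the classification.
Section \ref{sec:rel} discusses related work.

\subsubsection{Notations}
We write $\ZZ_N$ for the integers modulo $N$, $|\alpha|$ for the length of a formula $\alpha$, and $\mathsf{set}(\x)$ for the set of entries of a string $\x$.
A list of players in a subscript stands for the set of these players.

\section{HLPFD and its Fragments}\label{sec:pre}

In this section, we recall the logic of \cite{CSW} and single out two classes of formulas.

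\subsection{Syntax and Semantics}

Fix a non-empty set $\Pl$ of players, finite or countably infinite.
There are infinitely many nominals and infinitely many predicates of each arity.

\begin{definition}[Syntax]
The formulas of HLPFD are given by
\[
\phi::=P\x\mid D_Xy\mid i\mid\neg\phi\mid\phi\wedge\phi\mid\Lr{X,Y,Z}\phi,
\]
where $P$ is a predicate, $\x$ is a string of players of matching length, $i$ is a nominal, $y\in\Pl$, and $X,Y,Z\sub\Pl$ are finite.
The formulas $D_Xy$ are the \emph{dependence atoms}.
LPFD is the fragment without nominals.
\end{definition}

Let $\lr{X,Y,Z}$ be the dual of $\Lr{X,Y,Z}$.
We put $\DD_X=\Lr{X,\ve,\ve}$, $\EE_X=\lr{X,\ve,\ve}$, $\All=\DD_\ve$ and $\Ex=\EE_\ve$.
A formula is \emph{preference-free} if $Y=Z=\ve$ in all its modalities.

\begin{definition}[Models]
A \emph{model} is a tuple $\MM=(O,I,A,\preceq)$.
Here $O$ is a set of actions, $A\sub O^\Pl$ is a non-empty set of profiles, and $\preceq_x$ is a preorder on $A$ for each $x\in\Pl$.
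The map $I$ interprets each predicate by a relation on $O$ of the same arity, and each nominal by at most one profile.
The model is \emph{finite} if $A$ is.
\end{definition}

We write $a=_Xb$ if $a$ and $b$ agree on $X$, and $a\prec_xb$ if $a\preceq_xb$ and $b\not\preceq_xa$.
Let $aR(X,Y,Z)b$ mean that $a=_Xb$, that $a\preceq_yb$ for all $y\in Y$, and that $a\prec_zb$ for all $z\in Z$.
Truth is defined by the Boolean clauses and the following ones:
\begin{center}
\begin{tabular}{l@{\quad iff\quad}l}
$\MM,a\md P\x$ & $a(\x)\in I(P)$\\
$\MM,a\md i$ & $I(i)$ is defined and equals $a$\\
$\MM,a\md D_Xy$ & $b(y)=a(y)$ for all $b\in A$ with $a=_Xb$\\
$\MM,a\md\Lr{X,Y,Z}\phi$ & $\MM,b\md\phi$ for all $b\in A$ with $aR(X,Y,Z)b$.
\end{tabular}
\end{center}
Nominals may fail to denote, as in \cite{CSW}.
Nothing depends on this convention: the conjunct $\Ex i$ forces $i$ to denote, and all nominals denote in the models built for our lower bounds.

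We use three standard observations.
First, a model over a subset of $\Pl$ extends to a model over $\Pl$ by giving the other players a constant action.
Conversely, suppose that $\alpha$ mentions only players in a finite set $U$ and that $e\in\Pl\sm U$.
A model of $\alpha$ over $\Pl$ becomes one over $U\cup\set{e}$ if we restrict each profile $a$ to $U$ and let the action of $e$ be $a$ itself.
So when $\Pl$ is infinite, an algorithm may replace it by a set of at most $|\alpha|+1$ players.

Second, call a model \emph{distinguished} if each action has a unique \emph{owner} in $\Pl$, and no other player takes it.
Replacing $a(x)$ by $(x,a(x))$ and pulling back the predicates makes any model distinguished without changing truth values (cf.\ \cite{BB,GP}).

Third, the truth conditions are first-order when $\Pl$ is finite.
By the first observation, it follows for every $\Pl$ that the unsatisfiable formulas are recursively enumerable, and so are the formulas with a finite model.

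\subsection{Acyclic Formulas and Comparative Formulas}

The first class restricts the dependence atoms.

\begin{definition}[Acyclicity]\label{def:graph}
Let $\Delta$ be a set of dependence atoms.
The graph $G_\Delta$ has an edge from the player $x$ to the player $y$ if there are a set $X\ni x$ with $|X|\geq2$ and pairwise distinct players $y_0,\dots,y_h\notin X$, with $h\geq0$ and $y_h=y$, such that
\[
D_Xy_0,\ D_{y_0}y_1,\ \dots,\ D_{y_{h-1}}y_h\in\Delta.
\]
We call $\Delta$ \emph{cyclic} if $G_\Delta$ has a directed cycle, and \emph{acyclic} otherwise.
Let $\Delta(\alpha)$ be the set of dependence atoms with a positive occurrence in $\alpha$, that is, an occurrence under an even number of negations.
A formula $\alpha$ is \emph{acyclic} if $\Delta(\alpha)$ is.
\end{definition}

\begin{example}\label{ex:two}
The set $\set{D_{x,z}y,D_{y,z}x}$ is cyclic, whereas $\set{D_{x,z}y,D_yx}$ is acyclic.
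Every set of atoms $D_Xy$ with $|X|\leq1$ is acyclic.
An edge needs three different players, so every formula with at most two players is acyclic.
\end{example}

The second class restricts the nominals.

\begin{definition}[Comparative Formulas]
The \emph{comparative} formulas are given by
\[
\phi::=P\x\mid D_Xy\mid\neg\phi\mid\phi\wedge\phi\mid\Lr{X,Y,Z}\phi\mid\lr{\ve,Y,Z}(i\wedge\phi).
\]
\end{definition}

This class contains LPFD, the formulas $@_i\phi=\Ex(i\wedge\phi)$ for comparative $\phi$, and the comparisons $\lr{\ve,Y,Z}i$ (take $\phi=\top$).
For finite $\Pl$, the formula for the core in \cite[Section 5.2]{CSW}, evaluated at $i$, is
\[
@_i\Big(p_\Pl\wedge\bigwedge_{\ve\neq X\sub\Pl}\All\big(p_X\to\EE_X\bigvee_{x\in X}\lr{\ve,\set{x},\ve}i\big)\Big),
\]
where each $p_X$ is a Boolean combination of dependence atoms.
So it is comparative.

\section{Undecidability of HLPFD}\label{sec:und}

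In this section, we give two reductions from tiling.
A \emph{tiling system} is a triple $\TT=(T,H,K)$ with $T$ finite and $H,K\sub T^2$.
A \emph{tiling} of $\NN^2$, $\ZZ^2$ or $\ZZ_p^2$ is a map $\tau$ from that set to $T$ such that $(\tau(m,n),\tau(m+1,n))\in H$ and $(\tau(m,n),\tau(m,n+1))\in K$ for all $m,n$.
By compactness, $\TT$ tiles $\NN^2$ iff it tiles $\ZZ^2$.
We say that $\TT$ \emph{tiles periodically} if it tiles some $\ZZ_p^2$ with $p\geq1$.
In that case $p$ can be replaced by any of its positive multiples.

\begin{fact}[\cite{Ber,GK}; see also \cite{BGG}]\label{fact:tiling}
Whether a tiling system tiles $\NN^2$ is $\Pi^0_1$-complete.
The systems that do not tile $\NN^2$ and those that tile periodically are recursively inseparable.
\end{fact}

Both reductions use a nominal to fix all but one of the arguments of a dependence atom.
What remains is a function that only some of the profiles have to respect.

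\begin{lemma}\label{lem:fun}
Let $x\in X$, and let $\delta$ be a formula that implies $D_Xy$.
If the profiles $a$ and $b$ of a model both satisfy $\EE_{x,y}(\delta\wedge\EE_{X\sm\set{x}}i)$ and $a(x)=b(x)$, then $a(y)=b(y)$.
\end{lemma}
\begin{proof}
Let $a'$ and $b'$ witness the outer diamond at $a$ and $b$.
They agree with each other on $x$, and both agree with $I(i)$ on $X\sm\set{x}$.
So $a'=_Xb'$.
As $a'$ satisfies $D_Xy$, we get $a(y)=a'(y)=b'(y)=b(y)$.\qed
\end{proof}

\subsection{Three Players and One Nominal}

Take players $x_0,x_1,x_2$ and unary predicates $P_{t,d}$ for $t\in T$ and $d\in\ZZ_3$.
The indices $c$ and $d$ are read modulo $3$.
Let $\lab_{t,d}(x)$ be the conjunction of $P_{t,d}x$ and all $\neg P_{t',d'}x$ with $(t',d')\neq(t,d)$.
Define
\begin{align*}
h_c={}&\EE_{x_c,x_{c+1}}\big(D_{x_c,x_{c+2}}x_{c+1}\wedge\EE_{x_{c+2}}i\big)\\
&\wedge\bigvee_{(t,t')\in H,\ d\in\ZZ_3}\big(\lab_{t,d}(x_c)\wedge\lab_{t',d}(x_{c+1})\big),\\
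v_c={}&\bigvee_{(t,t')\in K,\ d\in\ZZ_3}\big(\lab_{t,d}(x_c)\wedge\lab_{t',d+1}(x_{c+1})\big).
\end{align*}
Let $\gamma_\TT$ be the conjunction of $\Ex v_0$ and, for $c\in\ZZ_3$, the formulas
\begin{equation}\label{eq:grid}
\All\Big(v_c\to\EE_{x_{c+1}}v_{c+1}\wedge\EE_{x_c,x_{c+1}}\big(h_{c+1}\wedge\EE_{x_c,x_{c+2}}(h_c\wedge v_{c+1})\big)\Big).
\end{equation}
The nested diamonds cross a square of the grid by passing through its two triangles.

\begin{lemma}\label{lem:three1}
If $\gamma_\TT$ is satisfiable, then $\TT$ tiles $\NN^2$.
\end{lemma}
\begin{proof}
In a model of $\gamma_\TT$ we choose profiles $a_{m,n}\md v_{m+n}$.
The conjunct $\Ex v_0$ gives $a_{0,0}$.
The first diamond in \eqref{eq:grid} gives $a_{0,n+1}$, which agrees with $a_{0,n}$ on $x_{n+1}$.
Given $a_{m,n}$, put $c=m+n$.
The nested diamonds give $b_{m,n}\md h_{c+1}$ and $a_{m+1,n}\md h_c\wedge v_{c+1}$ with
\[
a_{m,n}=_{x_c,x_{c+1}}b_{m,n}=_{x_c,x_{c+2}}a_{m+1,n}.
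\]
Let $u(m,n)=a_{m,n}(x_c)$ and $u'(m,n)=a_{m,n}(x_{c+1})$.
Then
\begin{align*}
a_{m+1,n}(x_c,x_{c+1})&=(u(m,n),u(m+1,n)),\\
b_{m,n}(x_{c+1},x_{c+2})&=(u'(m,n),u'(m+1,n)).
\end{align*}

We show $u'(m,n)=u(m,n+1)$ by induction on $m$.
For $m=0$ this is the choice of $a_{0,n+1}$.
If it holds for $m$, then $b_{m,n}$ and $a_{m+1,n+1}$ agree on $x_{c+1}$.
Both satisfy $h_{c+1}$, so they agree on $x_{c+2}$ by Lemma \ref{lem:fun}.
This is the claim for $m+1$.

The action $u(m,n)$ lies in exactly one $I(P_{t,d})$, and we let $\tau(m,n)=t$.
The horizontal condition follows from $a_{m+1,n}\md h_c$.
The vertical condition follows from $a_{m,n}\md v_c$ and the claim.\qed
\end{proof}

\begin{lemma}\label{lem:three2}
If $\TT$ tiles $\NN^2$, then $\gamma_\TT$ has a model.
If $\TT$ tiles periodically, then $\gamma_\TT$ has a finite model.
\end{lemma}
\begin{proof}
Let $\tau$ tile $J^2$, where $J=\ZZ$, or $J=\ZZ_p$ with $3\mid p$.
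The \emph{color} of $(m,n)\in J^2$ is $m+n$ modulo $3$.
Put $O=J^2\cup\set{*}$, $e_1=(1,0)$ and $e_2=(0,1)$.
The nominal $i$ names the profile with constant value $*$.
For each $g\in J^2$, of color $c$ say, there are three more profiles, whose values on $(x_c,x_{c+1},x_{c+2})$ are
\begin{gather*}
L_g=(g,\ g+e_1,\ g+e_1+e_2),\qquad U_g=(g,\ g+e_2,\ g+e_1+e_2),\\
W_g=(g,\ g+e_1,\ *).
\end{gather*}
Let $I(P_{t,d})=\set{(m,n):\tau(m,n)=t,\ n\equiv d\bmod 3}$.
The preorders are arbitrary.

If $x_c$ and $x_{c+1}$ both take grid points in a profile $a$, then $a(x_{c+1})-a(x_c)$ is $e_1$, $e_2$ or $-e_1-e_2$.
The second coordinates of these vectors are distinct modulo $3$.
Hence $v_c$ holds exactly when the difference is $e_2$.
For $g$ of color $c$, the only profile with value $(g,*)$ on $(x_c,x_{c+2})$ is $W_g$.
So $W_g\md D_{x_c,x_{c+2}}x_{c+1}\wedge\EE_{x_{c+2}}i$, and $h_c$ holds whenever the difference is $e_1$.

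Now $U_{(0,0)}\md v_0$.
Suppose that $a\md v_c$ and $a(x_c)=g$.
Then $U_{g+e_2}$ witnesses the first diamond in \eqref{eq:grid}, and $U_g$ followed by $L_g$ witnesses the nested diamonds.\qed
\end{proof}

Fact \ref{fact:tiling}, the last two lemmas and the enumerability of the unsatisfiable formulas give the following theorem.

\begin{theorem}\label{thm:three}
Let $|\Pl|\geq3$.
Satisfiability for HLPFD is $\Pi^0_1$-complete, and the unsatisfiable formulas are recursively inseparable from those with a finite model.
Both statements hold already for preference-free formulas with three players, one nominal and only unary predicates.
\end{theorem}

\begin{corollary}
If $|\Pl|\geq3$, the HLPFD-formulas valid in all finite models are not recursively enumerable.
\end{corollary}
\begin{proof}
Finite satisfiability is recursively enumerable, and it is undecidable by Theorem \ref{thm:three}.\qed
\end{proof}

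\subsection{Cyclic Sets of Dependence Atoms}

With a second nominal and two additional players, any cycle suffices.
The cycle generates the columns of the grid, and the additional players hold two consecutive rows.

\begin{theorem}\label{thm:cyclic}
Let $\Pl$ be infinite and let $\Delta$ be cyclic.
The two statements of Theorem \ref{thm:three} hold for preference-free formulas with two nominals whose dependence atoms all belong to $\Delta$.
\end{theorem}
\begin{proof}
Take a simple cycle $x_0,\dots,x_{\ell-1}$ in $G_\Delta$.
The graph has no loops, so $\ell\geq2$.
Extend the indices to $\ZZ$ with period $\ell$.
For the edge from $x_m$ to $x_{m+1}$, let $X_m$ be the set and $\delta_m$ the conjunction of the atoms given by Definition \ref{def:graph}.
Then $\delta_m$ implies $D_{X_m}x_{m+1}$.

Take nominals $i_0,i_1$ and two players $r_0,r_1$ outside the cycle, all indexed modulo $2$.
Take ternary predicates $P_{m,n}$, with $m$ read modulo $2\ell$ and $n$ modulo $2$, and binary predicates $Q_t$ for $t\in T$.
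Put $\lab_t(x,r)=Q_txr\wedge\bigwedge_{t'\neq t}\neg Q_{t'}xr$ and
\begin{align*}
h_{m,n}={}&\EE_{x_m,x_{m+1}}\big(\delta_m\wedge\EE_{X_m\sm\set{x_m}}i_m\big)\\
&\wedge\bigvee_{(t,t')\in H}\big(\lab_t(x_m,r_n)\wedge\lab_{t'}(x_{m+1},r_n)\big),\\
v_{m,n}={}&P_{m,n}x_mr_nr_{n+1}\wedge\bigvee_{(t,t')\in K}\big(\lab_t(x_m,r_n)\wedge\lab_{t'}(x_m,r_{n+1})\big).
\end{align*}
Let $\gamma'_\TT$ be the conjunction of $\Ex v_{0,0}$ and, for $0\leq m<2\ell$ and $n\in\set{0,1}$,
\begin{equation}\label{eq:grid2}
\All\Big(v_{m,n}\to\EE_{x_m,r_{n+1}}v_{m,n+1}\wedge\EE_{x_m,r_0,r_1}(h_{m,n}\wedge v_{m+1,n})\Big).
\end{equation}
It suffices to prove Lemmas \ref{lem:three1} and \ref{lem:three2} for $\gamma'_\TT$.

Suppose that $\gamma'_\TT$ has a model.
Choose $a_{0,0}\md v_{0,0}$.
Obtain $a_{0,n+1}$ from $a_{0,n}$ by the first diamond in \eqref{eq:grid2}, and $a_{m+1,n}$ from $a_{m,n}$ by the second.
The action $a_{m,n}(x_m)$ does not depend on $n$.
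For $m=0$ this holds by construction, and the induction step is Lemma \ref{lem:fun} applied to the profiles $a_{m+1,n}$.
Call this action $c_m$, and put $o_n=a_{0,n}(r_n)$.
Then
\begin{align*}
a_{m,n}(x_m,r_n,r_{n+1})&=(c_m,o_n,o_{n+1}),\\
a_{m+1,n}(x_m,x_{m+1},r_n)&=(c_m,c_{m+1},o_n).
\end{align*}
These two profiles satisfy $v_{m,n}$ and $h_{m,n}$, respectively.
So we get a tiling by sending $(m,n)$ to the unique $t$ with $(c_m,o_n)\in I(Q_t)$.

Conversely, let $\tau$ tile $J^2$, where $J=\ZZ$, or $J=\ZZ_p$ with $2\ell\mid p$.
Take distinct actions $*_0,*_1,\circ$ and $c_m,o_m,w_m$ for $m\in J$.
The profiles are the following, for $m,n\in J$ and $e\in\set{0,1}$:
\begin{itemize}
\item the profile with constant value $*_e$, named $i_e$;
\item $b_{m,n}$, with value $(c_m,c_{m+1},o_n,o_{n+1})$ on $(x_m,x_{m+1},r_n,r_{n+1})$ and value $\circ$ elsewhere;
\item $d_m$, with value $(c_m,c_{m+1})$ on $(x_m,x_{m+1})$, value $*_{m\bmod2}$ on $X_m\sm\set{x_m}$, and value $w_m$ elsewhere.
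\end{itemize}
The last profile is well defined because $x_{m+1}\notin X_m$.
Put $(c_m,o_n)$ into $I(Q_{\tau(m,n)})$ and $(c_m,o_n,o_{n+1})$ into $I(P_{m,n})$ for all $m,n\in J$, and nothing else.

Since $|X_m|\geq2$, a profile that agrees with $d_m$ on $X_m$ uses both $c_m$ and $*_{m\bmod2}$.
It therefore equals $d_m$.
So the first atom of $\delta_m$ holds at $d_m$.
Each other atom of $\delta_m$ has the form $D_yy'$ with $y\notin X_m\cup\set{x_{m+1}}$.
It holds at $d_m$ because $d_m(y)=w_m$ occurs in no other profile.
Hence $d_m\md\delta_m\wedge\EE_{X_m\sm\set{x_m}}i_m$, and so $b_{m,n}\md v_{m,n}\wedge h_{m,n}\wedge v_{m+1,n}$.

A profile satisfying $v_{m,n}$ has value $(c_{m'},o_{n'},o_{n'+1})$ on $(x_m,r_n,r_{n+1})$, where $m'\equiv m\bmod2\ell$ and $n'\equiv n\bmod2$.
The two diamonds in \eqref{eq:grid2} are then witnessed by $b_{m',n'+1}$ and $b_{m',n'}$.
Thus $\gamma'_\TT$ holds, and the model is finite if $J$ is.\qed
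\end{proof}

\section{Decidable Fragments of HLPFD}\label{sec:dec}

In this section, $\Pl$ is finite, $n=|\Pl|$, and models are distinguished.
For $X\sub\Pl$, an \emph{$X$-tuple} is a set consisting of one action owned by each member of $X$.
We identify profiles with $\Pl$-tuples and write $a[X]$ for the $X$-tuple contained in $a$.

\begin{definition}[Width]
Let $\alpha$ be a formula and $\MM$ a model.
A set $S\sub O$ is \emph{closed} if $b(y)\in S$ whenever $D_Xy\in\Delta(\alpha)$, $\MM,b\md D_Xy$ and $b[X]\sub S$.
Let $\cl(S)$ be the least closed superset of $S$.
Let $C$ be the union of the profiles named by nominals of $\alpha$.
The \emph{$\alpha$-width} of $\MM$ is the supremum of $|\cl(C\cup a)|$ over $a\in A$.
\end{definition}

We first give an algorithm for models of bounded width, and then bound the width for our two classes.

\subsection{Mosaics for Models of Bounded Width}

Fix $k\geq1$ and a formula $\alpha$ in negation normal form, built from literals with $\wedge$, $\vee$, boxes and diamonds.
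Literals count as having no proper subformulas.
Let $\Sigma$ consist of the subformulas of $\alpha$, together with $\DD_{\mathsf{set}(\x)}P\x$ for each subformula $P\x$.
The dependence atoms in $\Sigma$ are exactly those in $\Delta(\alpha)$.

A mosaic is a finite piece of a model, with two kinds of information about the rest.
A \emph{rule} is a pair $(s,o)$ of a tuple and an action.
It says that every profile including $s$ contains $o$.
An \emph{obligation} is a quadruple $(\beta,s,\rho,U)$, where $\beta=\Lr{X,Y,Z}\psi\in\Sigma$, $s$ is an $X$-tuple, $\rho$ maps $Y\cup Z$ to profiles, and $U\sub Z$.
It is \emph{true} in a model if $\psi$ holds at every profile $q$ such that
\[
s\sub q,\qquad\rho(y)\preceq_yq\ \text{ for all }y\in Y\cup Z,\qquad\rho(z)\prec_zq\ \text{ for all }z\in U.
\]
We write $\hat p$ for the map with constant value $p$.

\begin{definition}[Mosaics]
A \emph{mosaic} is a tuple $F=(B,A,\preceq,\lambda,\Phi,\Omega)$.
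Here $B$ is a set of at most $2k$ actions with owners, $A$ is a set of $\Pl$-tuples included in $B$, each $\preceq_x$ is a preorder on $A$, and $\lambda$ assigns a label $\lambda(p)\sub\Sigma$ to each $p\in A$.
The sets $\Phi$ of rules and $\Omega$ of obligations use only actions from $B$ and profiles from $A$.
We require the following for all $p\in A$ and $\beta=\Lr{X,Y,Z}\psi\in\Sigma$.
\begin{enumerate}[(M1)]
\item The set $\lambda(p)$ contains no complementary literals. It contains both conjuncts of each of its conjunctions, a disjunct of each of its disjunctions, and $\DD_{\mathsf{set}(\x)}P\x$ whenever it contains $P\x$. Each nominal is in the label of at most one profile.
\item If $D_Wy\in\lambda(p)$, then $(p[W],p(y))\in\Phi$. If $(s,o)\in\Phi$ and $s\sub p$, then $o\in p$.
\item If $\beta\in\lambda(p)$, then $(\beta,p[X],\hat p,Z)\in\Omega$.
\item If $(\beta,s,\rho,U)\in\Omega$ and $\rho':Y\cup Z\to A$ satisfies $\rho(y)\preceq_y\rho'(y)$ for all $y$, then $(\beta,s,\rho',U')\in\Omega$, where $U'=\set{z\in U:\rho'(z)\preceq_z\rho(z)}$.
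\item If $(\beta,p[X],\hat p,\ve)\in\Omega$, then $\psi\in\lambda(p)$.
\end{enumerate}
\end{definition}

For $S\sub B$, the restriction $F\rsto S$ keeps the profiles included in $S$, with their labels and preferences, and the rules and obligations that use only actions from $S$ and profiles included in $S$.
We call $S$ an \emph{interface} of $F$ if it includes every profile whose label contains a nominal, and if $(s,o)\in\Phi$ and $s\sub S$ imply $o\in S$.
Two mosaics $F,F'$ \emph{fit} if $S=B\cap B'$ is an interface of both and $F\rsto S=F'\rsto S$.

\begin{definition}[Pre-models]
A \emph{demand} of $F$ is a pair $(p,\chi)$, where $\chi\in\lambda(p)$ has the form $\lr{X,Y,Z}\psi$ or $\neg D_Xy$.
A mosaic $F'$ \emph{answers} it if $F$ and $F'$ fit, $p\in A'$, and there is $q\in A'$ such that
\begin{itemize}
\item in the first case, $pR(X,Y,Z)q$ in $F'$ and $\psi\in\lambda'(q)$;
\item in the second case, $p=_Xq$ and $p(y)\neq q(y)$.
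\end{itemize}
A \emph{pre-model} is a class of mosaics, closed under renaming of actions that preserves owners, in which each demand of a member is answered by a member and $\alpha$ belongs to some label.
\end{definition}

\begin{lemma}\label{lem:extract}
If $\alpha$ has a model of $\alpha$-width at most $k$, then there is a pre-model.
\end{lemma}
\begin{proof}
Let $\MM$ be such a model.
For $B\sub O$ with $|B|\leq2k$, define $F_B$ as follows.
Its profiles are the profiles $p$ of $\MM$ with $\cl(C\cup p)\sub B$.
They inherit their preferences, and $\lambda(p)$ is the set of formulas of $\Sigma$ true at $p$.
The rules are the pairs $(b[X],b(y))$ with actions in $B$ such that $D_Xy\in\Delta(\alpha)$ and $\MM,b\md D_Xy$, where $b$ is any profile of $\MM$.
The obligations are all those over the actions and profiles of $F_B$ that are true in $\MM$.

Conditions (M1), (M2), (M3) and (M5) follow from the truth definition.
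For (M4), let $q$ satisfy the premises of $(\beta,s,\rho',U')$.
Then $\rho(y)\preceq_yq$ for all $y\in Y\cup Z$.
For $z\in U'$ we have $\rho(z)\preceq_z\rho'(z)\prec_zq$, and for $z\in U\sm U'$ we have $\rho(z)\prec_z\rho'(z)\preceq_zq$.
So $q$ satisfies the premises of $(\beta,s,\rho,U)$, and $\psi$ holds at $q$.

Let $S$ be closed with $C\sub S\sub B$.
Then $S$ is an interface of $F_B$.
The profiles of $F_B\rsto S$ are exactly the profiles of $\MM$ included in $S$, so $F_B\rsto S=F_S$.

Given a demand $(p,\chi)$ of $F_B$, choose a witness $q$ for $\chi$ at $p$ in $\MM$.
Put $S=\cl(C\cup p)$ and $B'=S\cup\cl(C\cup q)$.
Then $|B'|\leq2k$ and $F_B\rsto S=F_S=F_{B'}\rsto S$.
After the actions in $B'\sm S$ are renamed to lie outside $B$, the mosaic $F_{B'}$ answers the demand.
Finally, if $\MM,a\md\alpha$, then $\alpha$ belongs to a label of $F_{\cl(C\cup a)}$.
So the renamed copies of the mosaics $F_B$ form a pre-model.\qed
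\end{proof}

For the converse, fix a pre-model.
We build a tree with a mosaic $F_t$ at each node $t$, whose components carry the index $t$.
The mosaic at the root has $\alpha$ in a label.
For each demand of $F_t$ we add a child $t'$ such that $F_{t'}$ answers it, choosing the actions in $B_{t'}\sm B_t$ to be entirely new.
Adjacent mosaics then fit, and the nodes containing a given action form a connected subtree.
Consequently:
\begin{quote}
$(\dagger)$\quad If $p\in A_t\cap A_{t'}$, then $p\in A_u$ for every node $u$ on the path from $t$ to $t'$, always with the same label.
\end{quote}
We may thus write $\lambda(p)$ without an index.
A profile whose label contains a nominal passes through every interface, so it belongs to every $A_t$.
By (M1), each nominal is in the label of at most one profile in the whole tree.

\begin{definition}[Induced Model]
The model $\MM^\infty$ has actions $\bigcup_tB_t$ and profiles $\bigcup_tA_t$.
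The preorder $\preceq_y$ is the transitive closure of $\bigcup_t{\preceq^t_y}$.
A nominal names the profile whose label contains it, if there is one.
Finally, $I(P)$ consists of all $p(\x)$ with $P\x\in\lambda(p)$.
\end{definition}

\begin{lemma}\label{lem:path}
Let $t_0,\dots,t_h$ be a path in the tree, $p\in A_{t_0}$, $q\in A_{t_h}$ and $p\preceq_yq$.
Then there are profiles $p=p_0,\dots,p_{h+1}=q$ with $p_j\preceq^{t_j}_yp_{j+1}$ for all $j\leq h$.
In particular, $\preceq_y$ restricted to $A_t$ is $\preceq_y^t$.
\end{lemma}
\begin{proof}
Take a chain of local preferences from $p$ to $q$, and insert reflexive steps using $(\dagger)$.
This gives nodes $t_0=u_0,\dots,u_g=t_h$, consecutive ones being equal or adjacent, and profiles $p=p_0,\dots,p_{g+1}=q$ with $p_j\preceq_y^{u_j}p_{j+1}$.
Choose such sequences with $g$ least.

If $u_j=u_{j+1}$, two steps merge by transitivity.
If $u_{j-1}=u_{j+1}\neq u_j$, then $p_j$ and $p_{j+1}$ belong to both $A_{u_j}$ and $A_{u_{j-1}}$.
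These two mosaics fit, so $p_j\preceq_y^{u_{j-1}}p_{j+1}$, and three steps merge.
Both cases contradict the choice of $g$.
A walk in a tree that never pauses or turns back is a path, so $u_0,\dots,u_g$ is $t_0,\dots,t_h$.
The last statement is the case $h=0$.\qed
\end{proof}

\begin{lemma}\label{lem:box}
If $\beta=\Lr{X,Y,Z}\psi\in\lambda(p)$ and $pR(X,Y,Z)q$ in $\MM^\infty$, then $\psi\in\lambda(q)$.
\end{lemma}
\begin{proof}
Let $t_0,\dots,t_h$ be a path with $p\in A_{t_0}$ and $q\in A_{t_h}$.
The tuple $s=p[X]=q[X]$ is included in every $B_{t_j}$.
Apply Lemma \ref{lem:path} separately to each $y\in Y\cup Z$.
We get maps $\hat p=\rho_0,\dots,\rho_{h+1}=\hat q$ with $\rho_j(y)\preceq^{t_j}_y\rho_{j+1}(y)$.
Put
\[
U_0=Z,\qquad U_{j+1}=\set{z\in U_j:\rho_{j+1}(z)\preceq^{t_j}_z\rho_j(z)},\qquad\omega_j=(\beta,s,\rho_j,U_j).
\]
By (M3), $\omega_0\in\Omega_{t_0}$.
If $\omega_j\in\Omega_{t_j}$, then $\omega_{j+1}\in\Omega_{t_j}$ by (M4).
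For $j<h$, the obligation $\omega_{j+1}$ lies over $B_{t_j}\cap B_{t_{j+1}}$, so it also belongs to $\Omega_{t_{j+1}}$.
Hence $\omega_{h+1}\in\Omega_{t_h}$.

Any $z\in U_{h+1}$ would satisfy $q\preceq_zp$, contrary to $p\prec_zq$.
So $U_{h+1}=\ve$, and (M5) gives $\psi\in\lambda(q)$.\qed
\end{proof}

\begin{lemma}[Truth Lemma]\label{lem:truth}
If $\phi\in\lambda(p)$, then $\MM^\infty,p\md\phi$.
\end{lemma}
\begin{proof}
We use induction on $\phi$.
The cases $i$, $\neg i$, $P\x$, $\wedge$ and $\vee$ follow from (M1) and the definition of $I$.

Let $\phi=\neg P\x$, and suppose that $p(\x)=q(\vec y)$ with $P\vec y\in\lambda(q)$.
Actions have unique owners, so $\vec y=\x$ and $q=_{\mathsf{set}(\x)}p$.
By (M1) and Lemma \ref{lem:box}, $P\x\in\lambda(p)$, which contradicts (M1).

Let $\phi=D_Xy$ and $p=_Xq$.
Take a path from a node containing $p$ to a node containing $q$.
The rule $(p[X],p(y))$ belongs to the first mosaic by (M2).
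Each interface on the path includes $p[X]$.
By induction along the path, it also contains $p(y)$, and the rule passes to the next mosaic.
At the last node, (M2) gives $q(y)=p(y)$.

Boxes are handled by Lemma \ref{lem:box} and the induction hypothesis.
If $\phi$ is a diamond or a negated dependence atom, some mosaic in the tree answers $(p,\phi)$.
By Lemma \ref{lem:path}, the weak and strict preferences of that mosaic persist in $\MM^\infty$.
So its witness, with the induction hypothesis in the case of a diamond, makes $\phi$ true at $p$.\qed
\end{proof}

\begin{proposition}\label{prop:alg}
There is an algorithm that, given $\Pl$, $\alpha$ and $k$, accepts if $\alpha$ has a model of $\alpha$-width at most $k$ and rejects if $\alpha$ is unsatisfiable.
It runs in time $2^{|\alpha|\cdot(2k)^{O(n^2)}}$.
\end{proposition}
\begin{proof}
Over $2k$ actions there are at most $(2k+1)^n$ tuples and at most $|\Sigma|(2k+1)^n(2k)^{n^2}2^n$ obligations.
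So a mosaic is described, up to renaming, by $|\alpha|\cdot(2k)^{O(n^2)}$ bits.
List all mosaics.
Repeatedly delete a mosaic with a demand that no renamed copy of a remaining mosaic answers.
To test this for two mosaics, try the at most $(2k+1)^{2k}$ ways in which their sets of actions can overlap.
Accept if $\alpha$ belongs to a label of a surviving mosaic.

This takes the stated time.
No member of a pre-model is ever deleted, and in case of acceptance the copies of the survivors form a pre-model.
Lemmas \ref{lem:extract} and \ref{lem:truth} finish the proof.\qed
\end{proof}

\subsection{Decidability for Acyclic Formulas}

For an acyclic formula, every model has bounded width.

\begin{lemma}\label{lem:width}
Let $\alpha$ be acyclic, let $d$ be the number of players occurring in $\Delta(\alpha)$, and let $s=n(|\alpha|+1)$.
Every model has $\alpha$-width at most $s^{(d+1)^{d^2}}$.
\end{lemma}
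\begin{proof}
Write $\Delta=\Delta(\alpha)$ and fix a profile $a$.
Put $S_{-1}=\ve$, $S_0=C\cup a$ and
\[
S_{j+1}=S_j\cup\set{b(y):D_Xy\in\Delta,\ b\md D_Xy,\ b[X]\sub S_j}.
\]
Then $|S_0|\leq s$ and $\cl(C\cup a)=\bigcup_jS_j$.
We may assume $d\geq1$.
Each atom contributes at most one action for each $X$-tuple, so $|S_{j+1}|\leq(1+|\Delta|)|S_j|^d$.
Since $1+|\Delta|\leq s$, we get $|S_j|\leq s^{(d+1)^j}$.
It remains to show that $S_r\neq S_{r-1}$ implies $r\leq d^2$.

Take $o_r\in S_r\sm S_{r-1}$ and trace back how it was added.
Atoms $D_\ve y$ add nothing, as the action they determine is already in $a$.
So we obtain actions $o_j\in S_j\sm S_{j-1}$ with owners $y_j$, for $0\leq j\leq r$, together with atoms $D_{X_j}y_j\in\Delta$ and profiles $b_j\md D_{X_j}y_j$, for $1\leq j\leq r$, such that
\[
o_{j-1}\in b_j[X_j]\sub S_{j-1}\qquad\text{and}\qquad b_j(y_j)=o_j.
\]
Call step $j$ \emph{wide} if $|X_j|\geq2$.
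If step $j$ is not wide, then $X_j=\set{y_{j-1}}$, and every profile containing $o_{j-1}$ contains $o_j$.

Divide the steps $1,\dots,r$ into blocks, starting a block at step $1$ and at each wide step.
For a block $j,\dots,j+h$, the profile $b_j$ contains all of $o_j,\dots,o_{j+h}$.
These actions are distinct and lie outside $S_{j-1}\supseteq b_j[X_j]$.
Hence their owners $y_j,\dots,y_{j+h}$ are distinct and lie outside $X_j$.
So the block has at most $d$ steps, and if step $j$ is wide, $G_\Delta$ has an edge from $y_{j-1}$ to $y_{j+h}$.

The blocks after the first therefore form a walk in $G_\Delta$.
By acyclicity there are at most $d-1$ of them.
Thus $r\leq d^2$.\qed
\end{proof}

In the next theorem, $\Pl$ may again be infinite.

\begin{theorem}\label{thm:acyclic}
Satisfiability of acyclic formulas is in \THREEEXP.
It is in \TWOEXP\ if $\Delta(\alpha)$ is included in a fixed finite set, and in \EXP\ if $\Pl$ is a fixed finite set.
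\end{theorem}
\begin{proof}
We may assume $n\leq|\alpha|+1$.
Apply Proposition \ref{prop:alg} with the bound $k$ of Lemma \ref{lem:width}.
This bound is at most doubly exponential in a polynomial in $|\alpha|$, and it is polynomial when $d$ is bounded.
If $\Pl$ is fixed and finite, both $d$ and $n$ are bounded.\qed
\end{proof}

\subsection{Decidability for Comparative Formulas}

A model of a comparative formula may have infinite width.
We therefore move each nominal to a new profile, which is ranked like the old one but shares as few actions as possible with the rest of the model.

Let $\alpha$ be comparative, with set of nominals $\mathcal N$, and put $\re=\bigwedge_{i\in\mathcal N}\neg i$.
For $i\in\mathcal N$, let $q_i$ be a new predicate applied to the list of all players.
Let $Q$ be a new unary predicate.
Obtain $\phi^*$ from $\phi$ by replacing each $i$ by $q_i$ and relativizing all modalities to $\re$.
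That is, $(\Lr{X,Y,Z}\psi)^*=\Lr{X,Y,Z}(\re\to\psi^*)$.
Let $\theta$ be the conjunction of
\begin{gather}
\All\big(q_i\to\re\wedge\lr{\ve,\set{y},\ve}i\wedge\neg\lr{\ve,\ve,\set{y}}i\big),\label{eq:a}\\
D_\ve y\vee\big(\Ex(\re\wedge Qy)\wedge\Ex(\re\wedge\neg Qy)\wedge\All(\re\to\DD_y\re)\big)\label{eq:b}
\end{gather}
for all $i\in\mathcal N$ and $y\in\Pl$, and of
\begin{equation}\label{eq:c}
\Ex(q_i\wedge\psi^*)\to\All(q_i\to\psi^*)
\end{equation}
for all subformulas $\lr{\ve,Y,Z}(i\wedge\psi)$ of $\alpha$.
Put $\alpha^\dagger=\re\wedge\alpha^*\wedge\theta$.
Its length is polynomial in $|\alpha|+n$.

\begin{lemma}\label{lem:restrict}
Let $\MM$ satisfy $\theta\wedge\Ex\,\re$.
Let $\MM^-$ be its restriction to the profiles satisfying $\re$, where each $i\in\mathcal N$ now names some profile satisfying $q_i$ if there is one, and nothing otherwise.
For every comparative subformula $\phi$ of $\alpha$ and every profile $a$ of $\MM^-$,
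\[
\MM^-,a\md\phi\quad\text{iff}\quad\MM,a\md\phi^*.
\]
\end{lemma}
\begin{proof}
By \eqref{eq:a}, the profiles satisfying $q_i$ belong to $\MM^-$.
We use induction on the comparative formula $\phi$.
Predicate atoms, Boolean connectives and boxes are immediate.

Let $\phi=D_Xy$.
Call a player \emph{constant} in a model if she takes the same action in all its profiles.
By \eqref{eq:b}, $\MM$ and $\MM^-$ have the same constant players.
If all members of $X$ are constant, then $\phi$ says in both models that $y$ is constant.
Otherwise, \eqref{eq:b} shows that every profile of $\MM$ agreeing with $a$ on $X$ belongs to $\MM^-$.
In both cases the truth values coincide.

Let $\phi=\lr{\ve,Y,Z}(i\wedge\psi)$.
The direction from left to right follows from the induction hypothesis.
Conversely, suppose that $aR(\ve,Y,Z)b$ and $\MM,b\md q_i\wedge\psi^*$.
Let $b'$ be the profile named $i$ in $\MM^-$.
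By \eqref{eq:a}, every player is indifferent between $b$, $b'$ and the profile named $i$ in $\MM$.
So $aR(\ve,Y,Z)b'$.
By \eqref{eq:c} and the induction hypothesis, $\MM^-,b'\md\psi$.\qed
\end{proof}

\begin{lemma}\label{lem:ghost}
If $\alpha$ has a model with at least two profiles, then $\alpha^\dagger$ has a model of $\alpha^\dagger$-width at most $n(|\mathcal N|+1)$.
\end{lemma}
\begin{proof}
Take such a model of $\alpha$.
For each $i\in\mathcal N$ that names a profile $a_i$, add a profile $g_i$.
It agrees with $a_i$ on the constant players and gives every other player an action used nowhere else.
Some player is not constant, so the $g_i$ are new and pairwise distinct.
Pull the preorders back along the map that sends $g_i$ to $a_i$ and fixes the old profiles.
Let $i$ now name $g_i$, and let $q_i$ hold only at $a_i$.
If $i$ names nothing, let $q_i$ hold nowhere.
For each player, put into $I(Q)$ exactly one of the actions that she takes in the old model.

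The new model satisfies \eqref{eq:a}--\eqref{eq:c}, and its restriction to $\re$ is the old model on the vocabulary of $\alpha$.
By Lemma \ref{lem:restrict}, it satisfies $\alpha^\dagger$ at some profile.

Here $C$ is the union of the $g_i$.
It suffices to show that $C\cup p$ is closed for every profile $p$.
Let $b\md D_Xy$ and $b[X]\sub C\cup p$.
If $b$ is some $g_i$, then $b(y)\in C$.
Otherwise, each action of $b$ that lies in $C$ is owned by a constant player, so it lies in $p$.
Then $b=_Xp$, and $b(y)=p(y)\in p$.\qed
\end{proof}

Again, $\Pl$ may be infinite in the resulting theorem.

\begin{theorem}\label{thm:comp}
Satisfiability of comparative formulas is in \TWOEXP.
It is in \EXP\ if $\Pl$ is a fixed finite set.
\end{theorem}
\begin{proof}
We may assume $n\leq|\alpha|+1$.
Run the algorithm of Proposition \ref{prop:alg} on $\alpha$ and on $\alpha^\dagger$ with $k=n(|\mathcal N|+1)$, and accept if either run accepts.
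In that case $\alpha$ or $\alpha^\dagger$ is satisfiable, so $\alpha$ is satisfiable by Lemma \ref{lem:restrict}.
Conversely, a model of $\alpha$ with one profile has width $n$, so the first run accepts.
If $\alpha$ has a larger model, the second run accepts by Lemma \ref{lem:ghost}.
The time bounds follow because $k$ and $|\alpha^\dagger|$ are polynomial in $|\alpha|$.\qed
\end{proof}

\section{Lower Bounds and the Classification}\label{sec:low}

In this section, we show that the bounds of Theorems \ref{thm:acyclic} and \ref{thm:comp} are tight.
Until Section \ref{sec:class}, $\Pl$ is infinite and $n\geq2$ is a parameter given in unary.

\subsection{Counters and Alternating Machines}

A counter gives each profile three tape addresses, which vary independently of the actions of two players $r_0,r_1$.
These actions will represent configurations.

\begin{definition}[Counters]
An \emph{$N$-counter} consists of a finite set $V_0\ni r_0,r_1$ of players, a formula $\kappa$, and, for distinct $k,l\in\set{1,2,3}$, formulas $\Ze_k,\Eq_{kl},\Su_{kl}$ and sets $X_k,Y_k$.
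All of these use only players from $V_0$, and the following conditions hold.
\begin{enumerate}[(K1)]
\item In every model of $\All\kappa$ there are maps $\ad_1,\ad_2,\ad_3:A\to\ZZ_N$ such that
\begin{itemize}
\item $\Ze_k$, $\Eq_{kl}$ and $\Su_{kl}$ express $\ad_k=0$, $\ad_l=\ad_k$ and $\ad_l=\ad_k+1$;
\item $aR(X_k,Y_k,\ve)b$ iff $\ad_k(a)=\ad_k(b)$;
\item for every $a$, each triple of addresses occurs at some $b=_{r_0,r_1}a$.
\end{itemize}
\item For every non-empty set $Q$, the formula $\All\kappa$ has a model in which the players outside $V_0$ are constant and $\set{a(r_0,r_1):a\in A}=Q^2$.
\end{enumerate}
\end{definition}

An \emph{$N$-machine} is a one-tape alternating Turing machine that starts on a blank tape, stays within the cells $0,\dots,N-1$, and halts on every branch.
Each non-halting configuration has two successors, numbered $0$ and $1$.
Alternating space $S(n)\geq\log n$ equals deterministic time $2^{O(S(n))}$ \cite{CKS}.
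We can build the input into the finite control and add a clock.
Hence acceptance is \TWOEXP-hard for $2^n$-machines and \THREEEXP-hard for $2^{2^n}$-machines, where the machine and $n$ form the instance.

\begin{lemma}\label{lem:machine}
Let $N\geq3$.
From an $N$-counter and an $N$-machine one can compute in polynomial time a formula $\mu$ such that $\All\kappa\wedge\mu$ is satisfiable iff the machine accepts.
The formula $\mu$ is built from $\Ze_k$, $\Eq_{kl}$, $\Su_{kl}$ and predicate atoms by Boolean connectives and modalities.
\end{lemma}
\begin{proof}
Write configurations as words $w:\ZZ_N\to\Gamma$, where the letter at the head also carries the state.
For $b\in\set{0,1}$ there is a map $f_b:\Gamma^3\to\Gamma$ such that the $b$-th successor of a reachable non-halting configuration $w$ is $\nu\mapsto f_b(w(\nu-1),w(\nu),w(\nu+1))$.
The initial configuration has a letter $t_0$ at position $0$ and the blank $t_1$ elsewhere.

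For $t\in\Gamma$, $e\in\set{0,1}$ and $k\in\set{1,2,3}$, let $t^{e,k}$ be a new predicate applied to the list of all players in $V_0$.
Define $\mathsf{step}_{e,b}$ to be
\[
\EE_{r_e}\DD_{r_0,r_1}\bigwedge_{s,t,u\in\Gamma}\big(\Su_{12}\wedge\Su_{23}\wedge s^{e,1}\wedge t^{e,2}\wedge u^{e,3}\to f_b(s,t,u)^{1-e,2}\big).
\]
The formula $\mu$ is the conjunction of $\DD_{r_0}((\Ze_1\to t_0^{0,1})\wedge(\neg\Ze_1\to t_1^{0,1}))$ and the following formulas, each prefixed by $\All$, for all $e,t$ and $k\neq l$:
\begin{enumerate}[(a)]
\item exactly one of the atoms $s^{e,k}$ with $s\in\Gamma$ holds;
\item $t^{e,k}\to\Lr{X_k\cup\set{r_e},Y_k,\ve}t^{e,k}$, and $\Eq_{kl}\to(t^{e,k}\leftrightarrow t^{e,l})$;
\item $t^{e,1}\to\mathsf{step}_{e,0}\wedge\mathsf{step}_{e,1}$, if $t$ carries a universal state;
\item $t^{e,1}\to\mathsf{step}_{e,0}\vee\mathsf{step}_{e,1}$, if $t$ carries an existential state;
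\item $\neg t^{e,1}$, if $t$ carries a rejecting state.
\end{enumerate}

Consider a model of $\All\kappa\wedge\mu$.
By (K1), (a) and (b), each action $o$ taken by $r_e$ determines a word $w_{e,o}$ such that
\[
a\md t^{e,k}\quad\text{iff}\quad w_{e,a(r_e)}(\ad_k(a))=t.
\]
Call these words \emph{represented}.
The initial configuration is represented.
If $w_{e,a(r_e)}$ is a reachable non-halting configuration and $a\md\mathsf{step}_{e,b}$, then its $b$-th successor is represented, again by (K1).
By (c)--(e) and induction on the height of the computation tree, the machine accepts from every reachable represented configuration.
So it accepts.

Conversely, suppose that the machine accepts.
Apply (K2) to the set $Q$ of reachable configurations from which it accepts.
Let $t^{e,k}$ hold at $a$ iff the configuration $a(r_e)$ has the letter $t$ at position $\ad_k(a)$.
This is a legitimate interpretation, since profiles are determined by their values on $V_0$.
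All pairs in $Q^2$ occur, so (a)--(e) hold everywhere.
Thus $\mu$ holds wherever $r_0$ takes the initial configuration.\qed
\end{proof}

\subsection{Two Counters}

The first counter stores the bits of an address in the preferences.

\begin{lemma}\label{lem:c1}
One can construct in time polynomial in $n$ a $2^n$-counter whose formulas are comparative and have no dependence atoms.
\end{lemma}
\begin{proof}
Take disjoint sets $Y_1,Y_2,Y_3$ of $n$ new players each, with union $U$.
Put $X_k=\ve$ and $V_0=U\cup\set{r_0,r_1}$.
For $x\in U$ and $b\in\set{0,1}$, let $x^b=\lr{\ve,\set{x},\ve}i_b$.
Define
\[
\kappa=\bigwedge_{x\in U}\Big(\Lr{\ve,\ve,\set{x}}\bot\wedge(x^0\leftrightarrow\neg x^1)\wedge\bigwedge_{b\in\set{0,1}}\lr{\set{r_0,r_1},U\sm\set{x},\ve}x^b\Big).
\]
In a model of $\All\kappa$, the first conjunct makes $\preceq_x$ an equivalence relation.
By the second, each profile is equivalent to exactly one of $I(i_0)$ and $I(i_1)$.
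This gives it an $x$-bit, and $a\preceq_xa'$ holds iff $a$ and $a'$ have the same $x$-bit.
Let $\ad_k$ be the number whose binary digits are the $x$-bits for $x\in Y_k$.
The formulas $\Ze_k,\Eq_{kl},\Su_{kl}$ are the usual Boolean combinations of the $x^b$, of polynomial size.
The third conjunct sets any one bit while keeping the other bits and the actions of $r_0,r_1$.
This proves (K1).

For (K2), take all profiles in $Q^2\times\set{0,1}^U$.
Let $\preceq_x$ be $=_x$, and let $i_b$ name a profile with value $b$ throughout $U$.\qed
\end{proof}

The second counter squares its range $n$ times.
Repeated squaring is familiar from lower bounds for acyclic existential rules \cite{CGP,KR}.
Here a dependence atom ensures that a pair of digits is represented by only one action.

\begin{lemma}\label{lem:c2}
One can construct in time polynomial in $n$ a $2^{2^n}$-counter in which $\kappa$ is acyclic and $\Ze_k,\Eq_{kl},\Su_{kl}$ are predicate atoms.
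\end{lemma}
\begin{proof}
Put $N_j=2^{2^j}$.
The set $V_0$ consists of $r_0,r_1$, four players $z^j_0,\dots,z^j_3$ of \emph{level} $j$ for each $j\leq n$, and a \emph{flag} player $f_j$ for each $j<n$.
Let $W_j$ consist of $r_0,r_1$ and the players of level at least $j$.
In particular, $W_{n+1}=\set{r_0,r_1}$.
We use unary predicates $\Ze^j$ and binary predicates $\Eq^j,\Su^j,G^j_0,G^j_1$.
The formula $\kappa$ is the conjunction of \eqref{eq:move}--\eqref{eq:su} below.

For every $j\leq n$ and all distinct players $z,z'$ of level $j$, include
\begin{equation}\label{eq:move}
\EE_{W_j\sm\set{z'}}\Eq^jzz'\wedge\EE_{W_j\sm\set{z'}}\Su^jzz'.
\end{equation}
For all distinct $z,z'$ of level $0$, include
\begin{equation}\label{eq:base}
\begin{gathered}
\EE_zi_0\leftrightarrow\neg\EE_zi_1,\qquad\Ze^0z\leftrightarrow\EE_zi_0,\\
\Eq^0zz'\leftrightarrow(\Ze^0z\leftrightarrow\Ze^0z'),\qquad\Su^0zz'\leftrightarrow\neg\Eq^0zz'.
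\end{gathered}
\end{equation}
Now let $j<n$, $u=z^j_1$ and $v=z^j_2$.
For all distinct $z,z'$ of level $j+1$ and $d\in\set{0,1}$, abbreviate
\begin{align*}
\mathsf{zero}_d(z)&=\EE_z(G^j_dzu\wedge\Ze^ju),\\
\mathsf{same}_d&=\EE_{z,z'}(G^j_dzu\wedge G^j_dz'v\wedge\Eq^juv),\\
\mathsf{next}_d&=\EE_{z,z'}(G^j_dzu\wedge G^j_dz'v\wedge\Su^juv),
\end{align*}
and include
\begin{gather}
\EE_zG^j_dzu,\qquad G^j_dzu\to(G^j_dzv\leftrightarrow\Eq^juv),\label{eq:digit}\\
G^j_0zu\wedge G^j_1zv\to\EE_{z,u,v}(\EE_{f_j}i_0\wedge D_{u,v,f_j}z),\label{eq:inj}\\
\Ze^{j+1}z\leftrightarrow\mathsf{zero}_0(z)\wedge\mathsf{zero}_1(z),\qquad\Eq^{j+1}zz'\leftrightarrow\mathsf{same}_0\wedge\mathsf{same}_1,\label{eq:ze}\\
\Su^{j+1}zz'\leftrightarrow\mathsf{next}_0\wedge(\mathsf{zero}_0(z')\to\mathsf{next}_1)\wedge(\neg\mathsf{zero}_0(z')\to\mathsf{same}_1).\label{eq:su}
\end{gather}
Every edge of $G_{\Delta(\kappa)}$ goes from level $j$ or from $f_j$ to level $j+1$.
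So $\kappa$ is acyclic.

Consider a model of $\All\kappa$.
We prove the following by induction on $j$.
\begin{enumerate}[(i)]
\item For each player of level $j$ there is an injective \emph{value} map from the actions she takes to $\ZZ_{N_j}$. On players of level $j$, distinct in the binary cases, the predicates $\Ze^j,\Eq^j,\Su^j$ express zero, equality and successor of values.
\item For every profile $a$, each triple of values of $z^j_1,z^j_2,z^j_3$ occurs at some $b=_{W_{j+1}}a$.
\end{enumerate}
At each level, (ii) follows from (i) and \eqref{eq:move}.
Indeed, we can copy the value of $z^j_k$ to $z^j_0$ and then give $z^j_k$ the successor of that value.
This increments one of the three values and preserves the other two, as well as the actions on $W_{j+1}$.

At level $0$, (i) follows from \eqref{eq:base}, where the action $I(i_b)(z)$ has value $b$.
Assume (i) and (ii) for $j$, and let $o$ be an action taken by a player $z$ of level $j+1$.
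By the induction hypothesis, $o$ occurs in a profile with every pair of actions taken by $u$ and $v$.
Fix $d$.
By the first formula in \eqref{eq:digit}, $G^j_d$ relates $o$ to some action of $u$, of value $\nu$ say.
By the second, $G^j_d$ relates $o$ to exactly one action of $v$, namely the one of value $\nu$.
This applies to every choice of the action of $u$, so $\nu$ is unique.
Call it $\nu_d(o)$, and let the value of $o$ be $\nu_1(o)N_j+\nu_0(o)$, with digits in $\set{0,\dots,N_j-1}$.

Suppose that two actions of $z$ have the same value.
Then they occur in profiles that satisfy $G^j_0zu\wedge G^j_1zv$ and agree on $u$ and $v$.
The two witnesses given by \eqref{eq:inj} agree on $u,v,f_j$, and hence on $z$.
So the value map is injective.
Formulas \eqref{eq:ze} and \eqref{eq:su} define zero, equality and successor of two-digit numbers.
This proves (i) for $j+1$.

Now (K1) holds with $X_k=\set{z^n_k}$, $Y_k=\ve$, the value of $z^n_k$ as $\ad_k$, and the predicate atoms of level $n$.

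For (K2), take all profiles $a$ with $a(r_e)\in Q$, $a(z^j_k)\in\set{0,\dots,N_j-1}$ and $a(f_j)\in\set{0,1}$ such that, for all $j<n$ and all $k$,
\[
a(f_j)=0\quad\text{implies}\quad a(z^{j+1}_k)=a(z^j_2)N_j+a(z^j_1).
\]
Let $i_b$ name a profile with value $b$ throughout $V_0\sm\set{r_0,r_1}$.
Interpret $\Ze^j,\Eq^j,\Su^j$ arithmetically modulo $N_j$, and let $G^j_d$ relate a number to its $d$-th digit in base $N_j$.
When all flags are $1$, the other players are unconstrained.
This verifies all conjuncts except \eqref{eq:inj}.
To witness \eqref{eq:inj}, set $f_j$ to $0$ and the other flags to $1$, and give all players of level $j+1$ the current action of $z$.\qed
\end{proof}

\subsection{The Classification}\label{sec:class}

We can now collect the results, first by the numbers of players and nominals, and then by the dependence atoms.

\begin{theorem}
Let $n,m\in\NN$ with $n\leq|\Pl|$.
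Satisfiability of HLPFD-formulas with at most $n$ players and at most $m$ nominals is decidable if $n\leq2$ or $m=0$, and $\Pi^0_1$-complete otherwise.
\end{theorem}
\begin{proof}
For $n\leq2$ use Example \ref{ex:two} and Theorem \ref{thm:acyclic}.
For $m=0$ use Theorem \ref{thm:comp}; when $\Pl$ is infinite, this case is the decidability theorem of \cite{CSW}.
The remaining cases follow from Theorem \ref{thm:three}.\qed
\end{proof}

\begin{theorem}
Let $\Pl$ be infinite and let $\Delta$ be a finite set of dependence atoms.
Satisfiability of HLPFD-formulas whose dependence atoms all belong to $\Delta$ is \TWOEXP-complete if $\Delta$ is acyclic, and $\Pi^0_1$-complete otherwise.
The same holds if only the positively occurring atoms must belong to $\Delta$.
\end{theorem}
\begin{proof}
The cyclic case is Theorem \ref{thm:cyclic}.
In the acyclic case, the upper bound is Theorem \ref{thm:acyclic}.
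The lower bound follows from Lemmas \ref{lem:machine} and \ref{lem:c1}, which use no dependence atoms.\qed
\end{proof}

\begin{theorem}
If $\Pl$ is infinite, satisfiability is \THREEEXP-complete for acyclic formulas and \TWOEXP-complete for comparative formulas.
If $\Pl$ is a fixed finite set with $|\Pl|\geq2$, both problems are \EXP-complete.
In particular, full HLPFD is \EXP-complete when $|\Pl|=2$.
\end{theorem}
\begin{proof}
The upper bounds are Theorems \ref{thm:acyclic} and \ref{thm:comp}.
For infinite $\Pl$, combine Lemma \ref{lem:machine} with Lemmas \ref{lem:c2} and \ref{lem:c1}, respectively.

For finite $\Pl$, we use that satisfiability for LFD, the preference-free fragment of LPFD, is \EXP-hard over two variables \cite[Theorem 5.3]{BCK}.
Its formulas are both acyclic and comparative.
Their satisfiability is unaffected by further players, since projecting the profiles onto the two variables preserves the truth of such formulas.\qed
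\end{proof}

\section{Related Works and Conclusion}\label{sec:rel}

\subsection{Related Works}

Three lines of work are closest to ours.

\medskip
\noindent\textbf{Comparison with \cite{CSW} on the construction of models}\\
Chen, Shi and Wang decide LPFD by unraveling a finite set of types into a tree, following the use of type models in \cite{BB}.
They state no complexity bound.
We also unravel and take transitive closures, but each of our nodes carries several profiles, including all the named ones.
The different players' chains of preferences can then pass through different profiles of a node, which is why we need obligations.

\medskip
\noindent\textbf{Comparison with \cite{GP} and \cite{Gra} on the source of undecidability}\\
Gr\"adel and P\"utzst\"uck show that LFD with equality is undecidable with four variables.
Their proof copies values from one variable to another.
HLPFD cannot do this, since every model is equivalent to a distinguished one.
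Our grids are closer to Gr\"adel's proof that the guarded fragment with functionality statements is undecidable \cite{Gra}.
Lemma \ref{lem:fun} supplies such statements, and the triangular layout makes one nominal enough for three players.
The use of tuples as tape addresses also goes back to \cite{Gra}.

\medskip
\noindent\textbf{Comparison with \cite{FKMP} and \cite{KR} on acyclicity}\\
Definition \ref{def:graph} is in the spirit of weak acyclicity for database dependencies \cite{FKMP}.
Kr\"otzsch and Rudolph \cite{KR} combine acyclicity with guardedness to obtain decidable classes of existential rules.
Our graph reflects a feature of local dependence: an atom $D_xy$ never leads out of a profile that contains the action of $x$.
Discounting these steps gives a condition that is necessary for decidability as well as sufficient.

\subsection{Conclusion and Future Work}

HLPFD is undecidable from three players and one nominal on.
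Decidability returns if the positive dependence atoms are acyclic, or if named profiles are used only for evaluation and preference comparison.
The second condition gives a proper extension of the decidability theorem for LPFD.

Several questions remain.
Theorem \ref{thm:cyclic} uses two nominals, and we have not classified the sets of atoms that are decidable with only one.
Our algorithm builds infinite models, so it does not decide finite satisfiability for the two fragments.
Finally, the cooperative models of \cite{CSW} satisfy further conditions, including totality of the preferences, and validity over that class is not settled here.

\end{document}
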